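# Cautious Strategy Selection in Influence Diagrams using Precedence Orderings

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the cost of approximating the strategy with the best worst-case expected utility in a Limited Memory Influence Diagram with imprecise probabilities. The answer depends on the precedence ordering that de Campos and Ji use in their bilinear reformulation. Suppose the diagram has size $n$ and the active nodes of the ordering never have more than $k$ joint configurations. We find a strategy with additive error $\varepsilon$ in time $\exp\big(((\log n)^k/\varepsilon)^{O(k)}\big)$. Under the Exponential Time Hypothesis, the exponents of $\log n$ and of $1/\varepsilon$ are both optimal up to constant factors. For fixed error the complexity is therefore $\exp((\log n)^{\Theta(k^2)})$, and for each large fixed $k$ the problem is neither polynomial nor NP-hard. The same fixed-error complexity holds for minimax regret, with pure or randomized policies.

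## 1 INTRODUCTION

A Limited Memory Influence Diagram (LIMID) describes a decision problem in which each action is chosen from a prescribed set of observations [13]. De Campos and Ji [9] solve such diagrams by translating them into credal networks. They process the nodes along a *precedence ordering* and keep track only of the *active* nodes. They also observe that the chance nodes may be imprecise. Their program then maximizes over the unknown probabilities together with the decisions, so it selects a strategy for the most favorable model. Other criteria are left as future work.

In this paper we ask whether a precedence ordering with few active configurations also helps a cautious decision maker, who judges each strategy by its least favorable model. We show that it makes approximation possible in quasi-polynomial time. We also show that quasi-polynomial time is necessary, with the same quadratic dependence of the exponent on the number $k$ of configurations. NP-hardness begins when $k$ has order $\sqrt{\log n/\log\log n}$. The lower bounds on time assume the Exponential Time Hypothesis (ETH) [11], which implies that 3-SAT on $\nu$ variables cannot be decided in time $2^{o(\nu)}$.

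Algorithms for imprecise influence diagrams have been proposed in [3, 12], and the decision criteria are surveyed in [19]. Exact max-min problems in credal networks reach the second level of the polynomial hierarchy [7]. The closest approximation results are due to Mauá, de Campos and Zaffalon. For bounded treewidth and cardinality, they give fully polynomial schemes for precise LIMIDs [15] and for credal inference [16]. Each of these problems has a single optimizer, and the schemes group potentials into polynomially many classes. In the cautious problem a partial strategy gives rise to a *set* of potentials, so the same grouping leaves exponentially many cases. We know of no earlier subexponential scheme for this problem.

Our arguments borrow from the *coin problem* for branching programs. Lemma 1 adapts the bounds of Brody and Verbin [4], Steinberger [17], and Steinke, Vadhan and Wan [18]. The amplification in Section 5.2 follows Amano [2] and [4]. Merging summaries along a balanced tree is standard for coresets [1], and testing an equality through a sum of opposite exponentials comes from reductions from PARTITION such as [14]. The new ingredients are a short signature for sets of stochastic matrices and a clause tester with few states. They make the upper and lower exponents meet at $k^2$.

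Sections 2 and 3 define the diagrams and the criteria. Section 4 develops the algorithm, Section 5 builds the hard instances, and Section 6 concludes.

## 2 INFLUENCE DIAGRAMS

A LIMID is a directed acyclic graph with three kinds of nodes. We write $\pi(V)$ for the parents of $V$ and $\Omega_A$ for the joint configurations of a set $A$ of nodes.

1. A *chance node* $C$ has a finite domain and a distribution for each configuration of $\pi(C)$.
2. A *decision node* $D$ has a finite domain of alternatives. Its parents are the variables observed when acting.
3. A *utility node* $U$ is childless and has a rational table $f_U$ on $\Omega_{\pi(U)}$.

A *policy* for $D$ gives a distribution on its alternatives for each parent configuration. It is *pure* if these are point masses. A *strategy* $\Delta$ consists of one policy per decision node. The policies and chance distributions multiply to a joint distribution, under which we take the expectation of $\sum_U f_U$.

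We discard constant utility tables, and shift and scale the others so that
$$\min f_U=0\ \text{ for all }U,\qquad \sum_U\max f_U=1 .$$
Errors are additive on this scale. We also repeatedly delete childless chance and decision nodes, which cannot affect the utility.

A *precedence ordering* $V_1,\dots,V_m$ lists all nodes with parents before children. The *active set* $A_t$ consists of those nodes among $V_1,\dots,V_t$ that have a child after position $t$. The *width* of the ordering is
$$k=\max_t|\Omega_{A_t}|.$$
Note that it counts configurations. For instance, the binary running example of [9] has an ordering of width four.

The ordering is part of the input. We denote the input length by $n$ and assume $n\ge\max(m,4)$ and $k\ge2$. The symbol $\log$ has base two.

## 3 CREDAL NETWORKS

As in a separately specified credal network [6], each distribution of a chance node is now replaced by a *credal set*, a polytope of distributions given by its rational vertices. The set is *vacuous* if it contains all distributions.

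A *scenario* $p$ selects one vertex from every credal set. Let $EU(\Delta,p)\in[0,1]$ be the resulting expected utility. The *lower expected utility* and the *regret* of $\Delta$ are
$$\underline{EU}(\Delta)=\min_p EU(\Delta,p),\qquad \mathrm{Reg}(\Delta)=\max_p\max_{\Delta'}\big(EU(\Delta',p)-EU(\Delta,p)\big).$$
Expected utility is affine in each local distribution. Hence these values do not change if we allow non-vertex choices or their mixtures, that is, the whole strong extension. For the same reason $\Delta'$ may be taken pure.

The *Γ-maximin* criterion maximizes $\underline{EU}$, and the *minimax regret* criterion minimizes $\mathrm{Reg}$. A strategy is *$\varepsilon$-optimal* if it comes within $\varepsilon$ of the optimum. Randomization can help under both criteria, so each has a pure and a randomized version. All our results apply to both versions.

## 4 STRATEGY SELECTION AS A PRODUCT OF MATRICES

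The ordering turns the diagram into a Markov chain with $s=k+2$ states. The state after stage $t$ is a configuration of $A_t$ or one of two absorbing states, *win* and *lose*.

- At a chance or decision node, the chain draws its value and forgets the nodes that cease to be active. This is possible because $\pi(V_t)\subseteq A_{t-1}$.
- At a utility node $U=V_t$, let $R_t$ be the sum of $\max f_{U'}$ over the utility nodes in positions $t$ and later. The chain wins with probability $f_U/R_t$ and loses with probability $(\max f_U-f_U)/R_t$. Otherwise it continues, again forgetting inactive nodes.

Unused states are sent to *lose*. The stopping probability does not depend on the configuration, and the chain is still running at stage $t$ with probability $R_t$. It therefore wins with probability $EU(\Delta,p)$. Similar treatments of utilities appear in [5, 15].

Let $e$ be the initial distribution and $z$ the indicator vector of *win*. For nonempty finite families of stochastic matrices, define
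$$\mathrm{val}(\mathcal A_1,\dots,\mathcal A_m)=\min_{P_t\in\mathcal A_t}\ eP_1\cdots P_mz .\tag{1}$$
Then $\underline{EU}(\Delta)$ has the form (1). The family of a chance node has one matrix for each choice of its vertices. The family of a decision node is a singleton determined by its policy, and that of a utility node is a fixed singleton.

Regret also has this form, with $s=2k+4$. Use the initial distribution $(e/2,e/2)$ and the final vector $(z,\mathbf 1-z)$. At chance and utility nodes, replace each $P$ by $\mathrm{diag}(P,P)$. At a decision node with matrix $P$, take all $\mathrm{diag}(P,P')$ where $P'$ comes from a pure policy. Expression (1) then equals $(1-\mathrm{Reg}(\Delta))/2$.

It thus suffices to maximize (1) over the policies, for any distribution $e$ and any $z\in[0,1]^s$.

### 4.1 STABILITY

We first show that relative errors in a product accumulate only polylogarithmically. Put
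$$\ell=1+\lceil2\log n\rceil,\qquad\Lambda=(2\ell)^{s-1}.$$

**Lemma 1** *Let $P_t,P'_t$, for $t\le m\le n$, be stochastic matrices of order $s$ with $|P'_t-P_t|\le\rho P_t$ entrywise, where $0<\rho\le1/2$. Then*
$$|eP'_1\cdots P'_mz-eP_1\cdots P_mz|\le\rho\Lambda .$$

*Proof*: A *program* of width $w$ reads bits $x_1,\dots,x_m\in\{-1,1\}$, starting from a fixed state in $\{1,\dots,w\}$. For $t<m$, bit $x_t$ selects one of two maps $g_t^+,g_t^-$ on the states. The last bit selects one of two maps from states to $[0,1]$, which gives the output $F(x)$. Let $I(F)=\sum_t\mathbb E[x_tF(x)]$ for uniform $x$, and let $I_w$ be its supremum over programs of width $w$ and length at most $n$. We claim that
$$I_w\le\tfrac12(2\ell)^{w-1}.\tag{2}$$
This is a slightly weaker form of [18, Theorem 1.5]. We include the argument, which follows [4, 17], to make the dependence on $w$ explicit.

Every term of $I(F)$ is at most $1/2$. If $w=1$, only the last bit matters, so (2) holds.

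Let $w>1$. Number the states at each time in nondecreasing order of the expected output from that state. For $t<m$, exchange $g_t^+(i)$ and $g_t^-(i)$ whenever $g_t^+(i)<g_t^-(i)$. The exchanges preserve all state probabilities and all expected outputs. Term $t$ of $I(F)$ is half the average difference between the expected outputs from $g_t^+(i)$ and $g_t^-(i)$, so no term decreases.

Now $g_t^+\ge g_t^-$ pointwise. If both maps are bijections, they are equal, and we delete the step by composing its map into the next one. Afterwards every step but the last has a map that is not surjective.

Fix a residue class modulo $\ell$, and assign random values to all bits outside it. Two consecutive free bits are separated by $\ell-1$ assigned bits. The probability that none of these selects a non-surjective map is at most $2^{-(\ell-1)}\le n^{-2}$. So, with probability at least $1-1/n$, at most $w-1$ states are reachable before each free bit, and the restricted function has a program of width $w-1$. In the remaining cases its $I$ is at most $n/2$. Summing over the residue classes gives $I_w\le\ell(I_{w-1}+1/2)$, which proves (2).

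Now put $Z_t=P'_t-P_t$. For $\lambda\in[0,1]$, the matrices $P_t+\lambda Z_t\pm Z_t/(2\rho)$ are stochastic. Define
$$F_\lambda(x)=e\prod_{t=1}^m\Big(P_t+\lambda Z_t+\frac{x_t}{2\rho}Z_t\Big)z .$$
Draw an initial state from $e$. Independently for each time, sign and state, draw a successor from the corresponding row. This writes $F_\lambda$ as an average of programs of width $s$, so $I(F_\lambda)\le\Lambda/2$. By the product rule,
$$\frac{d}{d\lambda}\,e\prod_t(P_t+\lambda Z_t)\,z=2\rho\,I(F_\lambda)\le\rho\Lambda .$$
Integration gives one inequality. Replacing $z$ by $\mathbf 1-z$ gives the other. □

### 4.2 SIGNATURES

Lemma 1 permits rounding to $(\log n)^{O(s)}$ levels when the error is fixed. Rounding all $s^2$ entries of a matrix would lead to an exponent of order $s^3$. To reach $s^2$, we record the action of a matrix on one vector at a time.

Fix $0<\alpha\le1/12$ and $0<\tau<1$. The *grid* consists of $0$ and the numbers $\tau(1+\alpha)^j\le1$ for integers $j\ge0$. Let $G$ be its size. For $x\in[0,1]$, let $\langle x\rangle$ be the largest grid point not exceeding $x$, so that
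$$\langle x\rangle\le x\le(1+\alpha)\langle x\rangle+\tau.\tag{3}$$

A *test* is a permutation $\sigma$ of the states together with grid points $g_1,\dots,g_{s-1}$ of sum at most one. It describes the order of the entries of a vector and the gaps between them.

Given a probability row $p$, put $c_j=p_{\sigma(1)}+\dots+p_{\sigma(j)}$, and let $\mu$ be the least index with $c_\mu\ge1/2$. Define
$$h^+(p,g)=\sum_{\mu\le j<s}g_j(1-c_j),\qquad h^-(p,g)=\sum_{j<\mu}g_jc_j .$$
The *answer* of $p$ to the test is $(\mu,\langle h^+\rangle,\langle h^-\rangle)$. The answer of a matrix lists the answers of its rows.

The *signature* of a family is the set of all pairs (test, answer) produced by its members. The number of possible pairs is at most
$$s!\,G^{s-1}(sG^2)^s\le N:=(sG)^{3s}.$$
Hence there are at most $2^N$ signatures. Moreover, every family can be *thinned* to at most $N$ members without changing its signature, by keeping one member for each pair.

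**Lemma 2** *If $\mathcal A_t$ and $\mathcal B_t$ have the same signature for every $t\le m\le n$, then*
$$|\mathrm{val}(\mathcal A_1,\dots,\mathcal A_m)-\mathrm{val}(\mathcal B_1,\dots,\mathcal B_m)|\le\xi:=6\alpha\Lambda+2(s+1)\tau n .$$

*Proof*: We first show that for every $P\in\mathcal A_t$ and $v\in[0,1]^s$ there are $Q\in\mathcal B_t$ and a stochastic matrix $P'$ with
$$|P'-P|\le6\alpha P,\qquad\|Qv-P'v\|_\infty\le2(s+1)\tau.\tag{4}$$

Let $\sigma$ sort $v$ in nondecreasing order. Put $a_j=v_{\sigma(j+1)}-v_{\sigma(j)}$ and $g_j=\langle a_j\rangle$. Choose $Q\in\mathcal B_t$ with the same answer as $P$ to the test $(\sigma,g)$. Let $p$ and $q$ be corresponding rows of $P$ and $Q$. Summation by parts gives
$$pv=v_{\sigma(\mu)}+h^+(p,a)-h^-(p,a),$$
and likewise for $q$, with the same $\mu$. The number $v_{\sigma(\mu)}$ is a median of $v$ under $p$, and a median minimizes the mean absolute deviation. Thus
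$$h^+(p,a)+h^-(p,a)=\sum_jp_j|v_j-v_{\sigma(\mu)}|\le\kappa:=\sum_jp_j|v_j-pv|.$$

Let $h$ be either $h^+$ or $h^-$, and let $b=\langle h(p,g)\rangle=\langle h(q,g)\rangle$. Two applications of (3) give
$$b\le h(p,a)\le(1+\alpha)h(p,g)+(s-1)\tau\le(1+3\alpha)b+(s+1)\tau .$$
The same bounds hold for $q$, so $|h(q,a)-h(p,a)|\le3\alpha h(p,a)+(s+1)\tau$. Adding the two cases,
$$|qv-pv|\le3\alpha\kappa+2(s+1)\tau .$$
We can therefore choose $\lambda$ with $|\lambda|\le3\alpha$ and $|qv-pv-\lambda\kappa|\le2(s+1)\tau$. Put
$$\chi_j=\mathrm{sign}(v_j-pv),\qquad\bar\chi=\sum_jp_j\chi_j,\qquad p'_j=p_j\big(1+\lambda(\chi_j-\bar\chi)\big).$$
Then $p'$ is a probability row, $|p'-p|\le6\alpha p$, and $p'v=pv+\lambda\kappa$. Doing this for every row proves (4).

Now let $P_1,\dots,P_m$ attain the minimum for the families $\mathcal A_t$. Start with $v^{(m)}=z$. For $t=m,\dots,1$, apply (4) to $P_t$ and $v^{(t)}$ to obtain $Q_t$ and $P'_t$, and set $v^{(t-1)}=Q_tv^{(t)}$. Stochastic matrices do not increase the maximum norm, so
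$$\|Q_1\cdots Q_mz-P'_1\cdots P'_mz\|_\infty\le2(s+1)\tau n .$$
Lemma 1 with $\rho=6\alpha$ yields $eQ_1\cdots Q_mz\le eP_1\cdots P_mz+\xi$. Exchanging the two sequences of families completes the proof. □

### 4.3 THE ALGORITHM

We may assume that $1/\varepsilon$ is an integer. Set
$$\alpha=\frac{\varepsilon}{48\ell\Lambda},\qquad\tau=\frac{\varepsilon}{16\ell(s+1)n},\qquad\text{so that}\quad\xi=\frac{\varepsilon}{4\ell}.$$

In the randomized version we admit the policies whose probabilities are multiples of $1/J$, where $J=2nk/\varepsilon$. A decision node has at most $k$ alternatives, because it is active just after its stage. Each distribution of a policy can thus be rounded within total variation $k/J$. Rounding all policies changes (1) by at most $nk/J=\varepsilon/2$. In the pure version we admit exactly the pure policies.

The algorithm partitions the stages into consecutive blocks. Each block has a list of *entries*, and an entry consists of policies for the decisions in the block and a family of matrices. Initially every stage is a block. A decision stage has one entry per admitted policy, and any other stage has one entry. The families are those of (1). A *round* proceeds as follows.

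1. Pair up consecutive blocks. If one is left over, pair it with an empty block whose only family consists of the identity matrix.
2. Merge each pair. Any entries $(\Delta,\mathcal A)$ of the first block and $(\Delta',\mathcal A')$ of the second give the entry $(\Delta\cup\Delta',\{PP':P\in\mathcal A,\ P'\in\mathcal A'\})$.
3. Thin every family, and keep one entry per signature in each block.

After at most $\ell$ rounds a single block remains. We return the strategy of an entry whose family has the largest value.

**Theorem 1** *Given an imprecise LIMID of size $n$, a precedence ordering of width $k$ and $\varepsilon\in(0,1)$, an $\varepsilon$-optimal strategy for Γ-maximin or for minimax regret can be found deterministically in time*
$$\exp\Big(\big((\log n)^k/\varepsilon\big)^{O(k)}\Big).$$
*The implied constant is absolute.*

*Proof*: A *selection* takes one entry from each block. Its value is (1), evaluated on the selected families. Before the first round, selections correspond to admitted strategies and have their exact values.

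Multiplying adjacent families preserves the value. By Lemma 2, replacing all families simultaneously by others with the same signatures changes it by at most $\xi$. Each round therefore has two properties:

- For every old selection there is a new selection whose value is within $\xi$.
- Every new selection comes from an old selection with the same strategy and a value within $\xi$.

Let $\Gamma$ be the true maximum of (1), and let $\hat\Gamma$ be the best value in the final block. The first property gives $\hat\Gamma\ge\Gamma-\varepsilon/2-\ell\xi$. The second shows that the returned strategy has true value at least $\hat\Gamma-\ell\xi$. As $\ell\xi=\varepsilon/4$, this is at least $\Gamma-\varepsilon$. For regret we run the algorithm with $\varepsilon/2$.

For the running time, $G=O(\alpha^{-1}\log(1/\tau))\le(\log n)^{O(k)}\varepsilon^{-2}$. Hence $N\le((\log n)^k/\varepsilon)^{O(k)}$. Every node has at most $k$ parent configurations. An initial list thus has at most $(J+1)^{k^2}$ entries, and an initial family has at most $(n+k)^k$ matrices. After each round these bounds are $2^N$ and $N$. Every stored matrix is a product of at most $n$ initial matrices, so all numbers have bit length polynomial in $n$ and $N$. The total time is polynomial in $2^N+(J+1)^{k^2}+(n+k)^k$, which is within the stated bound. □

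## 5 HARD INSTANCES

We now encode satisfiability in diagrams of small width. The first part of the construction uses $O(d)$ states to obtain a gap of order $\nu^{-2/d}$ from a formula with $\nu$ variables. The second part uses $O(d)$ further states to make the gap constant, at a size with $\log n=O(\nu^{2/d^2})$ for fixed $d$.

### 5.1 A CLAUSE TESTER

Let $\varphi$ be a 3-CNF formula on $\nu$ variables. We may assume that its clauses are distinct and that each has three distinct variables. Fix an integer $d\ge1$, and put
$$B=\lceil(2\nu)^{1/d}\rceil,\quad r=1-\frac1B,\quad\theta_0=r^{2B},\quad\theta=\theta_0\Big(1+\frac1{6dB^2}\Big),\quad\gamma=\frac{\theta-\theta_0}{32}.$$
Since $B\ge2$, we have $1/16\le\theta_0\le1/7$. Hence $\theta\le1/6$ and
$$\frac1{3072\,dB^2}\le\gamma\le2^{-10}.\tag{5}$$

Give the literals distinct codes in $\{0,\dots,B-1\}^d$. A triple of literals on distinct variables, listed by variable index, receives the concatenated code of length $3d$. In particular every clause has a code.

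The *tester* is a chain with $60d+1$ states. One state, *void*, persists until the last step. Every other state consists of a coordinate $i\in\{1,\dots,3d\}$, a sign $\eta\in\{-1,1\}$, a counter $c\in\{0,\dots,4\}$ and a flag, *alive* or *dead*. A dead flag stays dead. The steps are as follows, where *skip* leaves the state unchanged.

1. Draw $(i,\eta)$ uniformly, set $c=0$ and make the flag alive.
2. There is one step per clause, with a vacuous root that says *skip* or *pick*. On a pick with $c\ne0$, the state becomes void. On a pick with $c=0$, the counter becomes $1$ and the flag survives with probability $r^{B+\eta u_i}$, where $u$ is the code of the clause.
3. There is one step per variable $x$, in index order. A parentless decision gives $x$ a truth value, and a vacuous root says *skip*, *pick $x$* or *pick $\neg x$*. On a pick, the state becomes void if the picked literal is true or $c\notin\{1,2,3\}$. Otherwise let $y$ be the code of the literal. If $i=(c-1)d+j$ with $1\le j\le d$, the flag survives with probability $r^{B-\eta y_j}$, and for other $i$ it is unchanged. The counter then increases by one.
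4. If the state is not void and $c=4$, the *score* is $1$ for a live flag and $0$ for a dead one. In all other cases it is $\theta$. The tester *accepts* with probability $\frac12+\gamma+\frac12(\text{score}-\theta)$, which lies in $[0,1]$.

The *rounding* of a strategy gives each variable its likelier truth value, with ties resolved as true.

**Lemma 3** *(a) A pure strategy that satisfies $\varphi$ is accepted with probability at least $1/2+\gamma$ in every scenario.*

*(b) If the rounding of a strategy does not satisfy $\varphi$, the strategy is accepted with probability at most $1/2-\gamma$ in some scenario.*

*(c) In every scenario, some pure strategy is accepted with probability at least $1/2+\gamma$.*

*Proof*: The vertices of a vacuous credal set are point masses, so a scenario fixes all picks. Unless it picks exactly one clause and exactly three literals, the score is always $\theta$.

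Otherwise, let $u$ be the code of the clause and $u'$ the code of the picked triple. Let $q$ be the probability that all three literals are false. The decisions are independent of $(i,\eta)$, so the expected score is $(1-q)\theta+qS$, where
$$S=\frac1{6d}\sum_{i,\eta}r^{2B+\eta(u_i-u'_i)}=\frac{\theta_0}{3d}\sum_{i=1}^{3d}\cosh\big((u_i-u'_i)\ln r\big).$$
If $u=u'$, then $S=\theta_0$. If $u\ne u'$, then $S\ge\theta$, because $|\ln r|\ge1/B$ and $\cosh x\ge1+x^2/2$.

For (a), either $q=0$, or all three literals are false and so do not form a clause of $\varphi$. In both cases the expected score is at least $\theta$.

For (b), pick a clause violated by the rounding, together with its three literals. Then $q\ge1/8$, and the expected score is at most $\theta-(\theta-\theta_0)/8=\theta-4\gamma$.

For (c), make one picked literal true, if there is any. The score is then $\theta$. □

### 5.2 AMPLIFICATION

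Let $M$ be the least positive integer with $(M/512)^d\ge1/\gamma$ and $2^M\ge1/\gamma$. Note that $M\ge512$. Let $W$ be the largest integer with $(1-2^{-M})^W\ge1/2$, so that $2^{M-1}\le W\le2^M$.

Consider an OR of $W$ ANDs, each with $M$ inputs. If the inputs are independently true with probability $x$, the output is true with probability
$$T(x)=1-(1-x^M)^W .$$
The choice of $W$ gives $|T(1/2)-1/2|\le2^{-M}$. For $|x-1/2|\le1/(2M)$ we have $(2x)^{M-1}\ge1/4$ and $(2x)^M\le3$. Using $1-y\ge4^{-y}$ on $[0,1/2]$, we obtain
$$T'(x)=WMx^{M-1}(1-x^M)^{W-1}\ge M\cdot\tfrac14\cdot4^{-3}=M/256 .$$

Let $\gamma\le g\le1/2$ and $g'=\min(Mg/512,\,2^{-10})$. Then $g'\ge\gamma\ge2^{-M}$. Over a distance $\min(g,1/(2M))$ on either side of $1/2$, the function $T$ changes by at least $2g'$. As $T$ is increasing,
$$T(\tfrac12+g)\ge\tfrac12+g',\qquad T(\tfrac12-g)\le\tfrac12-g' .$$
By the choice of $M$, composing $d$ such layers turns the gap $\gamma$ into $2^{-10}$.

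Fix $\beta\in(0,1/3)$, and add a last layer, an OR of $2^{M_0}$ ANDs with $M_0$ inputs each. It maps $1/2-2^{-10}$ to at most $(1-2^{-9})^{M_0}$, and $1/2+2^{-10}$ to at least $1-\exp(-(1+2^{-9})^{M_0})$. A constant $M_0$ makes these at most $\beta$ and at least $1-\beta$. We obtain a monotone formula $\Phi$ of depth $2d+2$, with $2^{O(dM)}$ leaves that are distinct inputs.

Give each leaf its own copy of the tester, with its own decisions and vacuous roots. Concatenate the copies from left to right. The resulting chain evaluates $\Phi$ by short-circuiting, starting with the first copy:

- When a copy that is run produces a bit, pass the bit upward. A gate takes the bit of a child if that child is its last one, or if the bit settles the gate (false for AND, true for OR).
- If the bit reaches the root, enter an absorbing state that records it.
- Otherwise let $j$ be the depth of the highest node that received the bit, possibly the leaf itself. Enter a state $\mathit{wait}_j$, stay there until all copies below that node have passed, and then run the next copy.

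The tables may depend on the position in the chain, so $j$ suffices to identify the node. A waiting chain holds no tester state. The two state counts therefore add, giving $(60d+1)+(2d+2)+2=62d+5$ states.

Each step becomes a precise chance node whose parents are the previous step, at most one decision and at most one vacuous root. A single utility node pays one if $\Phi$ is true and zero otherwise. The diagram is a polytree. Placing each root just before the step that reads it gives an ordering of width at most $6(62d+5)\le402d$.

Each copy has size polynomial in $\nu$ and $d$. By (5) and $B\le2(2\nu)^{1/d}$, we have $\gamma^{-1/d}=O(\nu^{2/d^2})$ and $d\log(1/\gamma)=O(d\log(2d)+\log\nu)$. The size $n$ of the diagram thus satisfies
$$\log n=O\big(d\,\nu^{2/d^2}+d\log d+\log\nu\big),\tag{6}$$
with a constant that depends only on $\beta$. The diagram can be built in time polynomial in $n$.

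**Theorem 2** *There is an absolute constant $c>0$ for which the following statements hold. They hold even for polytrees with one utility node in which all decisions and all imprecise nodes are roots.*

1. *Assume ETH, and fix $k\ge804$ and $\varepsilon\in(0,1)$. For neither criterion can an $\varepsilon$-optimal strategy be found, at width at most $k$, in time $n^{O(1)}\exp((\log n)^{ck^2})$.*
2. *Assume ETH, fix $k\ge804$ and let $\varepsilon$ be part of the input. An $\varepsilon$-optimal Γ-maximin strategy cannot be found, at width at most $k$, in time $\exp((\log n)^{O(1)}\varepsilon^{-ck})$.*
3. *Fix $\varepsilon\in(0,1)$. For both criteria, finding an $\varepsilon$-optimal strategy is NP-hard at width $O(\sqrt{\log n/\log\log n})$.*

*Proof*: For statements 1 and 3, choose $\beta$ with $3\beta<1-\varepsilon$. Given a strategy and a scenario, we may generate the bits of all copies independently and ignore those that the chain skips. The expected utility is the probability that $\Phi$ is true on these bits. It is nondecreasing in the acceptance probability of each copy. Since the copies share no decisions or credal sets, Lemma 3 can be applied to each one separately.

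If $\varphi$ is satisfiable, part (a) gives a pure strategy with $\underline{EU}\ge1-\beta$, and hence $\mathrm{Reg}\le\beta$.

Now consider a strategy whose rounding satisfies $\varphi$ in none of the copies. Part (b) gives a scenario in which its expected utility is at most $\beta$. By part (c), another strategy obtains at least $1-\beta$ in that scenario. Thus $\underline{EU}\le\beta$ and $\mathrm{Reg}\ge1-2\beta$.

So, when $\varphi$ is satisfiable, an $\varepsilon$-optimal strategy for either criterion rounds to a satisfying assignment in some copy. Checking all copies decides satisfiability.

For statement 1, take $d=\lfloor k/402\rfloor\ge2$ and $c=1/(4\cdot804^2)$. Since $k\le804d$, we have $ck^2\le d^2/4$. By (6), $\log n=O(\nu^{2/d^2})$. The construction and the supposed algorithm then take time $2^{O(\sqrt\nu)}$, contradicting ETH.

For statement 3, take $d=\lceil2\sqrt{\log\nu/\log\log\nu}\,\rceil$. Then $\nu^{2/d^2}\le\sqrt{\log\nu}$, and (6) gives $n=\nu^{O(1)}$. The reduction is polynomial, and the width is as claimed because $n\ge\nu$.

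For statement 2, use a single tester with $d=\lfloor k/402\rfloor$, pay one for acceptance, and set $\varepsilon=\gamma$. By Lemma 3, if $\varphi$ is satisfiable then the rounding of every $\varepsilon$-optimal strategy satisfies it. Here $n=\nu^{O(1)}$, and (5) gives $\varepsilon^{-ck}\le\gamma^{-d/4}=O(\sqrt\nu)$. The supposed algorithm would decide 3-SAT in time $2^{o(\nu)}$. □

## 6 CONCLUSION

For fixed error and under ETH, cautious strategy selection along a precedence ordering of width $k$ has complexity $\exp((\log n)^{\Theta(k^2)})$. At any large fixed width, optimizing only the decisions or only the probabilities admits a fully polynomial scheme [15, 16], while optimizing one against the other admits no polynomial scheme.

The two theorems also locate the onset of NP-hardness. For fixed error and $k=o(\sqrt{\log n/\log\log n})$, Theorem 1 gives time $\exp(n^{o(1)})$, so the problem is not NP-hard unless ETH fails. At a constant multiple of $\sqrt{\log n/\log\log n}$ it is NP-hard.

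The results are asymptotic. The constants are large and we have not implemented the algorithm. It remains open which is the smallest width that excludes a polynomial scheme, and whether signatures can be used for pruning in practical branch-and-bound methods.

## References

[1] P. K. Agarwal, S. Har-Peled and K. R. Varadarajan. Approximating extent measures of points. *Journal of the ACM*, 51, 2004.

[2] K. Amano. Bounds on the size of small depth circuits for approximating majority. *ICALP*, 2009.

[3] J. S. Breese and K. W. Fertig. Decision making with interval influence diagrams. *UAI*, 1990.

[4] J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. *FOCS*, 2010.

[5] G. F. Cooper. A method for using belief networks as influence diagrams. *UAI*, 1988.

[6] F. G. Cozman. Credal networks. *Artificial Intelligence*, 120, 2000.

[7] C. P. de Campos and F. G. Cozman. The inferential complexity of Bayesian and credal networks. *IJCAI*, 2005.

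[8] C. P. de Campos and F. G. Cozman. Inference in credal networks through integer programming. *ISIPTA*, 2007.

[9] C. P. de Campos and Q. Ji. Strategy selection in influence diagrams using imprecise probabilities. *UAI*, 2008. arXiv:1206.3246. The bilinear transformation used there originates in [8].

[10] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.

[11] R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62, 2001. See also [10].

[12] D. Kikuti, F. G. Cozman and R. Shirota Filho. Sequential decision making with partially ordered preferences. *Artificial Intelligence*, 175, 2011.

[13] S. L. Lauritzen and D. Nilsson. Representing and solving decision problems with limited information. *Management Science*, 47, 2001.

[14] D. D. Mauá, C. P. de Campos and M. Zaffalon. Solving limited memory influence diagrams. *Journal of Artificial Intelligence Research*, 44, 2012.

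[15] D. D. Mauá, C. P. de Campos and M. Zaffalon. The complexity of approximately solving influence diagrams. *UAI*, 2012. arXiv:1210.4890.

[16] D. D. Mauá, C. P. de Campos and M. Zaffalon. Updating credal networks is approximable in polynomial time. *International Journal of Approximate Reasoning*, 53, 2012.

[17] J. Steinberger. The distinguishability of product distributions by read-once branching programs. *CCC*, 2013.

[18] T. Steinke, S. Vadhan and A. Wan. Pseudorandomness and Fourier growth bounds for width 3 branching programs. *RANDOM*, 2014. arXiv:1405.7028.

[19] M. C. M. Troffaes. Decision making under uncertainty using imprecise probabilities. *International Journal of Approximate Reasoning*, 45, 2007.
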